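\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\g}{\mathfrak g}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\irk}{irk}
\DeclareMathOperator{\spec}{spec}
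\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\im}{Im}

\title{Absolute Continuity of the Limiting Spectral Distribution of Polynomials in Random Toeplitz and Hankel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study noncommutative polynomials, such as the anticommutator $AB+BA$, in independent real symmetric Toeplitz and Hankel matrices built from i.i.d. variables with mean $0$, variance $1$ and finite moments. We prove that the limiting spectral distribution of every nonconstant self-adjoint polynomial has a density. For a self-adjoint matrix of polynomials, the limit is the sum of an absolutely continuous measure and finitely many atoms, and the atoms have the same positions and masses as for independent GOE matrices. No positivity or homogeneity is assumed. We exclude a singular continuous part by combining a Liouville theorem for meromorphic functions with random pole conditions and the rigidity of semisimple Lie algebras. We find the atoms by showing that symmetric Toeplitz matrices attain the noncommutative rank of any linear pencil, up to an error independent of their size.
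\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
The eigenvalues of a large symmetric matrix with independent entries follow the semicircle law. Forcing the entries to repeat in a pattern changes the answer. The limit is Gaussian for the palindromic Toeplitz ensemble (PTE) \cite{MMS}, and a Gaussian times a polynomial for the $k$-block circulant ensemble ($k$-BCE) \cite{KKM}. For the ordinary Toeplitz and Hankel ensembles the limits exist \cite{BDJ,HM}, but they are described only through their moments. Bryc, Dembo and Jiang \cite{BDJ} asked about their densities. Sen and Vir\'ag \cite{SV1} proved that the Toeplitz limit has a bounded density, and left the Hankel case open.

Bruda et al.\ \cite{BFM} asked what becomes of a pattern when independent matrices are combined through the anticommutator $\{A,B\}=AB+BA$. They computed limiting moments for pairs taken from the Gaussian orthogonal ensemble (GOE), PTE and $k$-BCE, and gave densities for $\{\textup{GOE, GOE}\}$ and $\{\textup{PTE, PTE}\}$. Independent matrices from these three ensembles behave, respectively, like free variables, commuting variables and $k\times k$ matrices. Independent Toeplitz and Hankel matrices also have limiting joint moments \cite{BHS,BBGH,BV}, but fit none of these descriptions. We ask whether combining them produces a density, for the anticommutator and for every other polynomial.

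For GOE matrices the answer is known. Shlyakhtenko and Skoufranis \cite{SS} proved that a matrix of polynomials in free semicircular variables has an algebraic Cauchy transform, and hence no singular continuous part. Mai, Speicher and Yin \cite{MSY} expressed its atoms through the inner rank; see \cite{ACSY} for general free variables. These proofs rest on free probability. The proof in \cite{SV1} rests instead on positivity: in suitable coordinates a Toeplitz matrix increases with each random variable, so Wegner's averaging argument \cite{Weg} applies. Monotonicity fails already for the anticommutator. For homogeneous polynomials one can use scaling in its place away from the origin, in the spirit of Klopp \cite{Klo}. A general polynomial has neither property.

\subsection{Preliminaries}

\begin{definition}
Let $a_0,a_1,\dots$ be i.i.d.\ real random variables with mean $0$, variance $1$ and finite moments of all orders. The $N\times N$ \textbf{Toeplitz ensemble} and \textbf{Hankel ensemble} consist of the matrices
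\[
N^{-1/2}\big(a_{|j-l|}\big)_{0\le j,l<N}\qquad\text{and}\qquad N^{-1/2}\big(a_{j+l}\big)_{0\le j,l<N}.
\]
The \textbf{empirical spectral distribution} of a Hermitian matrix is the uniform probability measure on its eigenvalues, counted with multiplicity.
\end{definition}

\begin{definition}
A \textbf{matrix polynomial} is a matrix $P$ over the algebra $\C\langle x_1,\dots,x_d\rangle$ of noncommutative polynomials. It is \textbf{self-adjoint} if $P^*=P$, where $x_i^*=x_i$. The \textbf{inner rank} $\irk P$ of an $m\times m$ matrix polynomial is the least $r$ for which $P$ is the product of an $m\times r$ and an $r\times m$ matrix polynomial.
\end{definition}

The inner rank is unchanged under multiplication by invertible matrix polynomials, and it is additive on direct sums \cite[Section 5.5]{Coh}. We write $\ii=\sqrt{-1}$ and $\jb t=1+|t|$.

\subsection{Results}

\begin{theorem}\label{main}
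Let $X_1,\dots,X_d$ be independent $N\times N$ matrices, each from the Toeplitz or the Hankel ensemble. The type and the entry distribution of $X_i$ may depend on $i$ but not on $N$. Let $P$ be a self-adjoint $m\times m$ matrix polynomial. Then the empirical spectral distribution of $P(X_1,\dots,X_d)$ converges weakly in probability to a measure $\mu_P$ that depends only on $P$ and the types, and
\begin{equation}\label{decomp}
\mu_P \ = \ \sum_{\lambda\in\spec P(0)}\Big(1-\frac{\irk(P-\lambda)}{m}\Big)\delta_\lambda+f_P(x)\,dx
\end{equation}
for some $f_P\in L^1(\R)$.
\end{theorem}

By \cite{MSY}, the atoms in \eqref{decomp} are exactly those that occur for independent GOE matrices. A nonzero scalar polynomial has inner rank $1$, which gives the following.

\begin{corollary}\label{scalar}
Under the assumptions of Theorem \ref{main}, the limiting spectral distribution of $p(X_1,\dots,X_d)$ is absolutely continuous for every nonconstant self-adjoint polynomial $p$.
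\end{corollary}

This covers a single Hankel matrix, and the anticommutators and $\ell$-anticommutators of \cite{BFM} formed from Toeplitz and Hankel matrices.

\begin{remark}
Corollary \ref{scalar} fails for the more symmetric ensembles of \cite{BFM}. A PTE matrix is a circulant matrix with one extra row and column. The commutator of two such matrices therefore has bounded rank, and $\ii(x_1x_2-x_2x_1)$ has limit $\delta_0$. Matrices from the $k$-BCE satisfy every polynomial identity of $k\times k$ matrices.
\end{remark}

The masses in \eqref{decomp} come from a deterministic result.

\begin{theorem}\label{rank}
Let $\cL=A_0+A_1x_1+\dots+A_dx_d$ with $A_i\in M_n(\C)$. For every $N$ there are real symmetric $N\times N$ Toeplitz matrices $Z_1,\dots,Z_d$ such that
\[
\operatorname{rank}\Big(A_0\otimes I_N+\sum_{i=1}^dA_i\otimes Z_i\Big) \ \ge \ N\irk\cL-n^2.
\]
\end{theorem}

No substitution gives rank above $N\irk\cL$, and unstructured matrices reach this value for large $N$. See \cite{DM}, which also records Landsberg's use of Toeplitz matrices for one particular pencil.

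Most of the paper is spent excluding a singular continuous part. In Section \ref{sec:op} we show that an eigenfunction contributing to the singular part must have an energy that is stationary in every random variable. We encode this as pole conditions on a meromorphic function. In Section \ref{sec:liou} we prove a Liouville theorem for such functions, valid at all energies at once. In Section \ref{sec:sc} we deduce that the energy is stationary in many more directions, generated by anticommutators of the coefficients, and that only finitely many energies allow this. Section \ref{sec:atoms} treats the atoms. The argument is qualitative and gives no bound on $f_P$.

\section{The Limiting Operator and Its Singular Spectrum}\label{sec:op}

\subsection{The Operator Model}
We use a several-variable version of the sine kernel model of Sen and Vir\'ag \cite{SV1,SV2}. Let $\omega=(\omega_k)_{k\in\Z}$, where the vectors $\omega_k=(\omega_{k,1},\dots,\omega_{k,d})$ have independent $N(0,2)$ coordinates. Let $\Pi$ be the Fourier projection of $\ell^2(\Z)$ onto half of the circle:
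\[
\Pi(k,k)=\tfrac12,\qquad \Pi(k,l)=\frac{\ii}{\pi(k-l)}\ \text{ if $k-l$ is odd},\qquad \Pi(k,l)=0\ \text{ otherwise}.
\]
Put $D_i=\operatorname{diag}(\omega_{k,i})_{k\in\Z}$ and $T_i=\Pi D_i\Pi$.

These operators are unbounded, so we specify the setting. The bounded random operators on $\ell^2(\Z)$ that are covariant under shifts of $\omega$ form a finite von Neumann algebra with trace $\tau(Y)=2\E[Y(0,0)]$. Let $\mathfrak A$ be the intersection of its noncommutative $L^p$ spaces, $p<\infty$. This is a $*$-algebra containing $\Pi$ and the $D_i$. Its elements have almost surely square summable rows and columns, and they multiply as matrices. We evaluate polynomials in $\Pi\mathfrak A\Pi$, whose unit $\Pi$ has trace $1$.

\begin{proposition}\label{conv}
If all the $X_i$ are Toeplitz, then the empirical spectral distribution of $P(X)$ converges weakly in probability to the spectral distribution $\mu_P$ of $P(T)$ under $\frac1m\Tr\otimes\,\tau$. In general it converges to the limit obtained in this way from the $2m\times2m$ matrix polynomial $\widetilde P$ given by the substitution
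\begin{equation}\label{subst}
x_i\mapsto\begin{pmatrix}x_i&0\\0&x_i\end{pmatrix}\ \text{ if $X_i$ is Toeplitz},\qquad
x_i\mapsto\frac1{\sqrt2}\begin{pmatrix}0&x_i+\ii y_i\\x_i-\ii y_i&0\end{pmatrix}\ \text{ if $X_i$ is Hankel},
\end{equation}
where the $y_i$ are new variables.
\end{proposition}

The proof is in Appendix \ref{app}. Substituting \eqref{subst} into a factorization gives $\irk(\widetilde P-\lambda)\le2\irk(P-\lambda)$. Setting $y_i=0$ cannot raise the inner rank, and it makes $\widetilde P$ conjugate to a direct sum of two copies of $P$ with rescaled variables. So equality holds, and it suffices to prove \eqref{decomp} when all the $X_i$ are Toeplitz. We assume this from now on.

\subsection{Linearization}
We recall Anderson's self-adjoint linearization \cite{And}. Write $P=P_1+P_1^*$ and $P_1=-u(1-y)^{-1}w$, where $u,y,w$ have entries of degree at most $1$ and $y$ is strictly upper triangular. This can be done one monomial at a time. Put
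\[
U=\begin{pmatrix}u^*\\w\end{pmatrix},\qquad Q=\begin{pmatrix}0&1-y^*\\1-y&0\end{pmatrix},\qquad
\cL=\begin{pmatrix}0&U^*\\U&Q\end{pmatrix}=A_0+\sum_{i=1}^dA_ix_i,\qquad S=\begin{pmatrix}I_m\\-Q^{-1}U\end{pmatrix}.
\]
The $A_i$ are Hermitian, of some size $n$, and $Q^{-1}$ is a matrix polynomial. Let $J$ be the projection of $\C^n$ onto the first $m$ coordinates. Then
\begin{equation}\label{lin}
\cL S=JSP,\qquad (\cL-zJ)^{-1}=S(P-z)^{-1}S^*+0\oplus Q^{-1}.
\end{equation}
Moreover, multiplication on both sides by invertible matrix polynomials turns $\cL-zJ$ into $(P-z)\oplus I_{n-m}$.

For real $E\notin\spec P(0)$ the matrix $A=A(E):=A_0-EJ$ is invertible. For $x\in\R^d$ we put
\[
C_i=A^{-1}A_i,\qquad C(x)=\sum_{i=1}^dx_iC_i,\qquad \Gamma(x)=1+\tfrac12C(x).
\]
These matrices depend on $E$, and they are self-adjoint for the Hermitian form defined by $A$. The matrix $\Gamma(x)$ is singular exactly when $E\in\spec P(x/2)$.

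For a Borel set $B\subset\R$ let $\cE(B)=S(T)\,\mathbf 1_B(P(T))\,S(T)^*$. Its entries $\cE_{kl}$, $k,l\in\Z$, are random $M_n(\C)$-valued measures that form a positive semidefinite kernel, and
\begin{equation}\label{muP}
\mu_P=\frac2m\,\E\Tr(J\cE_{00}).
\end{equation}
The measure $\nu=\sum_k\jb k^{-2}\Tr\cE_{kk}$ is almost surely finite. Let $\rho(k,l)=d\cE_{kl}/d\nu$, a function of $E$.

\subsection{Eigenfunctions on a Null Set}
Fix a compact interval $I$ disjoint from $\spec P(0)$ and a Borel set $\cN\subset I$ of Lebesgue measure zero. The next lemma is what Wegner's argument gives without positivity.

\begin{lemma}\label{wegner}
Almost surely, for $\nu$-almost every $E\in\cN$, all $k\in\Z$ and $1\le i\le d$, the matrix $\Gamma(\omega_k)$ is invertible and $\Tr(A_i\rho(k,k))=0$.
\end{lemma}

\begin{proof}
Along a ray $s\mapsto P(sx)$ the eigenvalues can be labeled analytically. Each is either constant, and so lies in $\spec P(0)$, or spends zero time in $\cN$. Hence $P(\omega_k/2)$ almost surely has no eigenvalue in $\cN$. This proves the first claim.

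For $\im z>0$ let $g\in M_n(\C)$ be the $(0,0)$ entry of $(\cL(T)-zJ)^{-1}$. Truncate all the variables except $s=\omega_{0,i}$, so that the operators are bounded. For real $s$ the resolvent identity gives $(1+sg(0)A_i)g(s)=g(0)$, and hence $(1+sg(0)A_i)(1-sg(s)A_i)=1$. Therefore
\[
\Tr(A_ig(s))=\frac{d}{ds}\log\det(1+sg(0)A_i)=\sum_j\frac1{s-\zeta_j},
\]
with at most $n$ roots $\zeta_j$, none of them real. Thus $\int|\im\Tr(A_ig(s))|\,ds\le\pi n$. Now truncate all variables at a level $K$ and let $K\to\infty$. By \eqref{lin} and the resolvent identity the inverses converge in $L^2(\tau)$. Since $\omega_{0,i}$ has density at most $1$, Fatou's lemma gives $\E|\im\Tr(A_ig)|\le\pi n$ without truncation.

By \eqref{lin}, $\im\Tr(A_ig)$ is $\pi$ times the Poisson integral of the real measure $\Tr(A_i\cE_{00})$. For any bounded real function $\phi(\omega)$, the measure $\E[\phi\Tr(A_i\cE_{00})]$ thus has a bounded Poisson integral, so it is absolutely continuous. It follows that $\Tr(A_i\cE_{00}(B))=0$ almost surely for each Borel set $B\subset\cN$. Apply this to the intersections of $\cN$ with rational intervals, and shift $\omega$.
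\end{proof}

We now rewrite the eigenvalue equation as a discrete Riemann--Hilbert problem, a device used for similar kernels by Borodin \cite{Bor}. Let $\delta(t)=\min(1,\operatorname{dist}(t,\Z))$ and $\V=M_{2n}(\C)$.

\begin{definition}
A meromorphic function $\Phi:\C\to\V$ is \textbf{tempered} if $|\Phi(t)|\le K\jb t^4\delta(t)^{-2}$ for some $K$.
\end{definition}

For $Y\in M_n(\C)$ write $Y^+=\left(\begin{smallmatrix}0&Y\\0&0\end{smallmatrix}\right)$ and $Y^-=\left(\begin{smallmatrix}0&0\\Y&0\end{smallmatrix}\right)$. Put
\[
V(x)=-\frac{\ii}{\pi}C(x)\Gamma(x)^{-1},\qquad\text{so that}\qquad \partial_iV(x)=-\frac{\ii}{\pi}\Gamma(x)^{-1}C_i\Gamma(x)^{-1}.
\]
Let $\xi_k(x)=V(x)^+$ for even $k$ and $\xi_k(x)=V(x)^-$ for odd $k$. Define linear maps $\Theta_k(x,E;t):\V\to\V\oplus\C^d$ by
\begin{equation}\label{Theta}
\Theta_k(x,E;t)Z=(\det\Gamma(x))^2\left(\Big(1-\frac{\xi_k(x)}{t-k}\Big)Z\Big(1+\frac{\xi_k(x)}{t-k}\Big),\ \Big(\frac{\Tr(\partial_i\xi_k(x)Z)}{t-k}\Big)_{1\le i\le d}\right).
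\end{equation}
The determinant clears denominators, so $\Theta_k$ is a polynomial in $x$.

\begin{lemma}\label{RH}
Almost surely, for $\nu$-almost every $E\in\cN$ there is a tempered $\Phi$ such that $\Theta_k(\omega_k,E;t)\Phi(t)$ is regular at $t=k$ for every $k$, and
\begin{equation}\label{readoff}
\Tr(Y^+\Phi(t))\big|_{t=0}=\Tr\big(A\,\Gamma(\omega_0)Y\Gamma(\omega_0)\,\rho(0,0)\big)\qquad\text{for all }Y\in M_n(\C).
\end{equation}
\end{lemma}

\begin{proof}
Almost surely $|\omega_l|=O(\jb l^{1/4})$. For $\psi:\Z\to\C^n$ with $\|\psi\|^2:=\sum_l\jb l^{-2}|\psi(l)|^2<\infty$, define
\begin{align*}
a(t)&=-\Gamma(\omega_1)\psi(1)+\frac\ii\pi\sum_{l\text{ even}}\Big(\frac1{t-l}-\frac1{1-l}\Big)C(\omega_l)\psi(l),\\
b(t)&=-\Gamma(\omega_0)\psi(0)+\frac\ii\pi\sum_{l\text{ odd}}\Big(\frac1{t-l}+\frac1{l}\Big)C(\omega_l)\psi(l).
\end{align*}
By Cauchy--Schwarz both are $O(\|\psi\|\jb t^2/\delta(t))$, with a constant depending on $\omega$ and $I$. Call $\psi$ a solution if
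\begin{equation}\label{sol}
\Gamma(\omega_k)\psi(k)=-b(k)\ \text{ for even }k,\qquad \Gamma(\omega_k)\psi(k)=-a(k)\ \text{ for odd }k.
\end{equation}
The solutions form a closed subspace.

Since $\Pi\cE=\cE$, the first identity in \eqref{lin} gives, for Borel $B\subset I$,
\begin{equation}\label{eig}
\int_BA(E)\,\cE(dE)+\sum_iA_i\Pi D_i\,\cE(B)=0.
\end{equation}
Take the $(k,j)$ entry and subtract the $(k_0,j)$ entry, where $k_0\in\{0,1\}$ has the parity of $k$. The resulting series can be exchanged with the integral against $\nu$, because $\sum_l\jb l^{-2}\Tr\rho(l,l)=1$. Letting $B$ run over rational intervals, we find that for $\nu$-almost every $E\in I$ each column of $\rho$ is a solution. Diagonalizing the positive trace class kernel $\jb k^{-1}\rho(k,l)\jb l^{-1}$, we can therefore write $\rho(k,l)=\sum_\alpha\psi_\alpha(k)\psi_\alpha(l)^*$, where the $\psi_\alpha$ are solutions and $\sum_\alpha\|\psi_\alpha\|^2=1$.

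Let $w_\alpha$ be the column $(a_\alpha,b_\alpha)$ and put
\[
\Phi(t)=\sum_\alpha w_\alpha(t)\,w_\alpha(\bar t)^*\,\mathbb J,\qquad \mathbb J=\begin{pmatrix}0&A\\A&0\end{pmatrix}.
\]
This function is tempered. Take $E$ as in Lemma \ref{wegner}, and let $k$ be even; odd $k$ are symmetric. By \eqref{sol}, the residue of $a_\alpha$ at $k$ is $V(\omega_k)b_\alpha(k)$. So $(1-\xi_k(\omega_k)/(t-k))w_\alpha(t)$ is regular at $k$. As $AV(x)$ is skew-Hermitian, we have $\xi_k^*\mathbb J=-\mathbb J\xi_k$. Hence the first component of $\Theta_k\Phi$ is regular at $k$.

Next, $\Tr(Y^+\Phi(t))=\sum_\alpha b_\alpha(\bar t)^*AYb_\alpha(t)$ is regular at $k$. By \eqref{sol} its value there is $\Tr(A\Gamma(\omega_k)Y\Gamma(\omega_k)\rho(k,k))$, which proves \eqref{readoff}. For $Y=\partial_iV(\omega_k)$ this value is a multiple of $\Tr(A_i\rho(k,k))=0$. So the remaining components of $\Theta_k\Phi$ are regular too.
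\end{proof}

\section{A Liouville Theorem for Random Pole Conditions}\label{sec:liou}

We write $\Theta_k^{\wedge r}$ for the map induced by $\Theta_k$ on $r$\textsuperscript{th} exterior powers.

\begin{theorem}\label{liou}
Almost surely the following holds for every $E\in I$. Let $\Phi\not\equiv0$ be tempered, and suppose that $\Theta_k(\omega_k,E;t)\Phi(t)$ is regular at $t=k$ for every $k$. Then there are $r\ge1$ and a nonzero polynomial $\Omega_\infty:\C\to\bigwedge^r\V$ such that
\begin{enumerate}
\item $\Phi\wedge\Omega_\infty\equiv0$;
\item for all but finitely many $k$, the function $\Theta_k^{\wedge r}(x,E;t)\,\Omega_\infty(t)$ is regular at $t=k$ for every $x\in\R^d$.
\end{enumerate}
\end{theorem}

Here is the idea, for a fixed $E$. Consider the span of all tempered functions that satisfy the conditions at all but finitely many sites. This span does not depend on $\omega_k$, so $\omega_k$ is in general position with respect to it. A wedge product of a basis satisfies the condition at $k$ for $x=\omega_k$, and therefore for all $x$. Taking $x=0$ shows that it has only finitely many poles, so it is rational. To treat all $E$ at once, we run this argument with approximate solutions and take a union bound over a fine grid of energies.

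We use only the following properties of $\Theta_k$. It is a polynomial in $x$ and $(t-k)^{-1}$, of degree at most $2$ in the latter. Its coefficients are Lipschitz in $E\in I$ and depend only on the parity of $k$. Its first component is the identity when $x=0$.

\subsection{Approximate Solutions}
Let $v=\dim\V$ and $M=4v$, which bounds the order of every pole below. Let $D\ge1$ bound the degrees in $x$ of the maps $\Theta_k^{\wedge r}$. Define
\[
b_1=1,\qquad\kappa_r=2b_r+4,\qquad b_{r+1}=4M\kappa_r+2\quad(1\le r\le v),\qquad b=b_{v+1},\qquad n_0=2D(b+2).
\]
Let $R$ run through the powers of $2$, and put $L=R^\gamma$ and $L_r=L^{3^r}$. We write $X\prec Y$ if $X\le L^cY$ for large $R$, with $c$ independent of $R$ and $\gamma$. The exponent $\gamma>0$ is chosen last, so small that each of the finitely many factors $L^c$ below is at most $R^{1/(4D)}$. Almost surely, for large $R$,
\begin{equation}\label{bounded}
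|\omega_k|\le L\qquad\text{for all }|k|\le L_{v+1}.
\end{equation}

In this subsection $E\in I$ is fixed and omitted from the notation.

\begin{definition}
Let $\cS_j(\omega)$ be the set of meromorphic $\Phi$ with $|\Phi(t)|\le L\jb t^4\delta(t)^{-2}$ such that, at all but at most $jn_0$ of the sites $|k|\le L_{v+1}$, the principal part of $\Theta_k(\omega_k;t)\Phi(t)$ at $k$ has coefficients of norm at most $R^{-b}$. An \textbf{$r$-wedge} is a product $\Phi_1\wedge\dots\wedge\Phi_r$ of elements of $\cS_r(\omega)$. For $0\le r\le v$, we say that $\omega$ is \textbf{$r$-flat} if every $(r+1)$-wedge $\Omega$ satisfies
\[
|\Omega(t)|\le R^{-b_{r+1}}\delta(t)^{-M}\qquad\text{for }|t|\le L_{r+1}.
\]
\end{definition}

\begin{definition}
Let $1\le r\le v$ and $|k|\le L_{r+1}-1$. The \textbf{test points} of $k$ are the $M$ points $k+R^{-\kappa_r}e^{2\pi\ii s/M}$, $s\in\Z$. The site $k$ is \textbf{$r$-special} if, for some $r$-wedge $\Omega$ and some test point $t$, the polynomial $F(x)=\Theta_k^{\wedge r}(x;t)\Omega(t)$ satisfies
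\begin{equation}\label{special}
\|F\|:=\max_{|x|\le1}|F(x)| \ \ge \ R\,(1+|F(\omega_k)|).
\end{equation}
\end{definition}

The functions obeying the bound in the definition of $\cS_j$ form a compact set by Montel's theorem, so these events are Borel.

\begin{lemma}\label{few}
For large $R$, uniformly in $E\in I$, the probability that $\omega$ satisfies \eqref{bounded}, is $r$-flat and has at least $n_0$ $r$-special sites is at most $R^{-b-2}$.
\end{lemma}

\begin{proof}
Fix a set $\mathfrak F$ of $n_0$ sites and one test point for each. Fix also the variables $\omega_k$, $k\notin\mathfrak F$. Let $\mathfrak Z$ be the set of configurations with these outside values that satisfy \eqref{bounded}, are $r$-flat, and satisfy \eqref{special} at every chosen test point for some $r$-wedge. If $\mathfrak Z$ is nonempty, fix $\omega^\circ\in\mathfrak Z$, together with such an $r$-wedge for each $k\in\mathfrak F$.

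Let $\omega\in\mathfrak Z$, and let $k\in\mathfrak F$ have test point $t$. Let $\Omega,F$ witness \eqref{special} for $\omega$, and let $\Omega^\circ,F^\circ$ be the fixed witnesses for $\omega^\circ$. Put $\Lambda=R^{M\kappa_r}=\delta(t)^{-M}$. At the point $t$, a product of the norms of at most $v$ elements of the sets $\cS_j$ is at most $\Lambda$. So is the norm of $\Theta_k^{\wedge r}(x;t)$ for $|x|\le L$. In particular \eqref{special} gives $|\Omega(t)|\ge\Lambda^{-1}$.

The two configurations differ at no more than $n_0$ sites, so each factor $\Phi^\circ$ of $\Omega^\circ$ lies in $\cS_{r+1}(\omega)$. Since $\omega$ is $r$-flat, the distance from $\Phi^\circ(t)$ to the $r$-plane represented by $\Omega(t)$ is
\[
|\Phi^\circ(t)\wedge\Omega(t)|\,/\,|\Omega(t)| \ \le \ R^{-b_{r+1}}\Lambda^2.
\]
Replace the factors of $\Omega^\circ(t)$ one at a time by their projections onto this plane. We get $|\Omega^\circ(t)-c\,\Omega(t)|\le vR^{-b_{r+1}}\Lambda^3$ for some scalar $c$. Hence $|F^\circ(x)-cF(x)|\le vR^{-2}\le R^{-1}$ for $|x|\le L$. Using \eqref{special} and $\|F^\circ\|\ge1$,
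\[
|F^\circ(\omega_k)| \ \le \ R^{-1}\|cF\|+R^{-1} \ \le \ 3R^{-1}\|F^\circ\|.
\]

The polynomial $F^\circ$ does not depend on $\omega$. For a nonzero vector-valued polynomial of degree at most $D$ on $\R^d$, the Carbery--Wright inequality \cite{CW} and equivalence of norms give $\mathbb P(|F^\circ(\omega_k)|\le\epsilon\|F^\circ\|)=O(\epsilon^{1/D})$, uniformly in $F^\circ$. By independence, $\mathfrak Z$ has conditional probability $O(R^{-n_0/D})$. There are at most $(3ML_{v+1})^{n_0}$ choices of sites and test points. The total is at most $R^{-n_0/(2D)}=R^{-b-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{liou}}
For each $R$ take a grid in $I$ of mesh $R^{-b-1}$. By Lemma \ref{few} and the Borel--Cantelli lemma, almost surely the following holds for large $R$: at every grid energy and for every $r$, if $\omega$ is $r$-flat then it has fewer than $n_0$ $r$-special sites. Fix such an $\omega$, satisfying also \eqref{bounded}. The rest of the proof is deterministic.

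Let $E$ and $\Phi$ be as in the theorem. For each large $R$ we work at the nearest grid energy $E_R$. By the Lipschitz property and Cauchy's formula, $\Phi\in\cS_0(\omega)$. Every configuration is $v$-flat, and $\omega$ is not $0$-flat because $\Phi\not\equiv0$. Let $r\ge1$ be least such that $\omega$ is $r$-flat. Then some $r$-wedge $\Omega$ violates $(r-1)$-flatness. Applying the maximum principle to $(t-k)^M\Omega(t)$ if necessary, we obtain a point $t_*$ with
\begin{equation}\label{lower}
|t_*|\le L_r+1,\qquad\delta(t_*)\ge1/4,\qquad|\Omega(t_*)|\ge R^{-b_r}.
\end{equation}
Call a site $|k|\le L_{r+1}-1$ bad if it is $r$-special or if it is one of the exceptional sites of a factor of $\Omega$. There are at most $(v^2+1)n_0$ bad sites.

\emph{The poles at the other sites are small.} Suppose $k$ is not bad, and let $|x|\le1$. For each factor $\Phi_j$ of $\Omega$, the principal part of $\Theta_k(\omega_k;t)\Phi_j(t)$ is at most $4R^{4\kappa_r-b}\le1$ at the test points. Its regular part is $\prec1$ there, by Cauchy's formula on the circle $|t-k|=1/4$. Thus $|\Theta_k^{\wedge r}(\omega_k;t)\Omega(t)|\prec1$ at the test points. Since \eqref{special} fails, $|\Theta_k^{\wedge r}(x;t)\Omega(t)|\prec R$ there. The regular part of this function is again $\prec1$. So its principal part $\sum_{j=1}^Mc_j(t-k)^{-j}$ is $\prec R$ at all $M$ test points, and discrete Fourier inversion gives
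\begin{equation}\label{smallpoles}
|c_j|\prec R^{1-\kappa_r}\qquad(1\le j\le M).
\end{equation}
Taking $x=0$, we get the same bound for the principal part of $\Omega$ itself.

\emph{Passing to a polynomial.} Let $q(t)=\prod_{k\text{ bad}}(t-k)^M$. Let $H$ be $q\Omega$ minus its principal parts at the sites $|k|\le L_{r+1}-1$. Then $H$ is holomorphic on $|t|\le L_{r+1}/2$, and on this disc
\[
|H|\prec1,\qquad |H(t)-q(t)\Omega(t)|\prec R^{1-\kappa_r}\quad\text{if }\delta(t)\ge1/4.
\]
Write $h(s)=\max_{|t|\le s}|H(t)|$. By \eqref{lower}, $h(2L_r)$ is at least a constant times $R^{-b_r}$. By Hadamard's three circles theorem, $\log h(s)$ is convex in $\log s$. Using the radii $1$, $2L_r$ and $4L_r^2$ gives $h(1)\ge R^{-2b_r-1}$. Then $h(4L_r^2)/h(1)\le R^{2b_r+2}$, and convexity gives
\[
h(s)/h(1)\le s^{(2b_r+2)/\gamma}\qquad\text{for }1\le s\le L.
\]
The exponent does not depend on $R$. Pass to a subsequence along which $r$ is constant and $H/h(1)$ converges locally uniformly. The limit $\Omega_\infty$ is nonzero, and it is a polynomial by Liouville's theorem.

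Since $\kappa_r=2b_r+4$, any quantity that is $\prec R^{1-\kappa_r}$ is at most $h(1)/R$. Hence $q\Omega/h(1)\to\Omega_\infty$ uniformly on compact subsets of $\{\delta\ge1/4\}$. Now $\Phi\wedge\Omega$ is an $(r+1)$-wedge, so $r$-flatness gives (1) in the limit. At most $(v^2+1)n_0$ sites are bad for all large $R$ in the subsequence. At any other site, \eqref{smallpoles}, Cauchy's formula and $E_R\to E$ give (2) for $|x|\le1$. This extends to all $x$ because $\Theta_k$ is a polynomial in $x$. \qed

\section{Absence of a Singular Continuous Part}\label{sec:sc}

\subsection{Anticommutators of the Coefficients}

\begin{definition}
Let $\cC_E$ be the complex span of the matrices $C(x)^\ell$, $x\in\R^d$, $\ell\ge1$. Equivalently, it is spanned by the symmetrized products, or $\ell$-anticommutators, of the $C_i$, with repetitions allowed. Let $\cT_E$ be the smallest subspace containing $\cC_E$ that is closed under the \textbf{triple product} $(X,Y,Z)=XYZ+ZYX$. Let $\g_E\subset M_{2n}(\C)$ be the Lie algebra generated by $\cC_E^+$ and $\cC_E^-$.
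\end{definition}

This is the Tits--Kantor--Koecher construction. Since $[[X^\pm,Y^\mp],Z^\pm]=(X,Y,Z)^\pm$, the Jacobi identity gives
\begin{equation}\label{TKK}
\g_E=\cT_E^+\oplus[\cT_E^+,\cT_E^-]\oplus\cT_E^-,
\end{equation}
where the middle summand is block diagonal. Powers $\ell\le n$ and at most $n^2$ rounds of triple products suffice. So $\cT_E$ is spanned by a fixed finite list of polynomials in the $C_i(E)$.

\begin{lemma}\label{jordan}
If $\Gamma(x)$ is invertible, then $Y\mapsto\Gamma(x)Y\Gamma(x)$ maps $\cT_E$ onto itself.
\end{lemma}

\begin{proof}
Put $C=C(x)$. The map is injective and $CYC\in\cT_E$, so it suffices to show that $\{C,Y\}\in\cT_E$ for $Y\in\cT_E$. For $B=C(y)$, differentiating $C(y+sx)^{\ell+1}$ at $s=0$ shows that
\[
\{C,B^\ell\}+\frac12\sum_{j=1}^{\ell-1}(B^j,C,B^{\ell-j})\in\cC_E.
\]
This handles $Y\in\cC_E$. The general case follows from the identity
\[
\{C,(X,Y,Z)\}=(\{C,X\},Y,Z)-(X,\{C,Y\},Z)+(X,Y,\{C,Z\}).\qedhere
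\]
\end{proof}

Lemma \ref{wegner} gives the case $Y=C_i$ of the next statement.

\begin{proposition}\label{iso}
Almost surely, for $\nu$-almost every $E\in\cN$, we have $\Tr(AY\rho(0,0))=0$ for all $Y\in\cT_E$.
\end{proposition}

\begin{proof}
Take $\Phi$ from Lemma \ref{RH}. By \eqref{readoff}, \eqref{TKK} and Lemma \ref{jordan}, it suffices to prove that $\Tr(\xi\Phi)\equiv0$ for all $\xi\in\g_E$. We may assume $\Phi\not\equiv0$. Let $\Omega=\Omega_\infty$ be given by Theorem \ref{liou}. For $\xi\in\V$, let $\mathcal D_\xi$ be the derivation of $\bigwedge\V$ that extends $\ad\xi$, and let $\iota_\xi$ be contraction with the functional $Z\mapsto\Tr(\xi Z)$.

Fix $x$ with $\Gamma(x)$ invertible, and fix a parity of $k$. Put $\xi=\xi_k(x)$ and $\xi'=\partial_i\xi_k(x)$. Since $\xi^2=0$, the operator $\mathcal D_\xi$ is nilpotent. By \eqref{Theta}, the function $\Theta_k^{\wedge r}(x,E;t)\Omega(t)$ has among its components nonzero multiples of
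\[
e^{-\mathcal D_\xi/(t-k)}\,\Omega(t)\qquad\text{and}\qquad(t-k)^{-1}e^{-\mathcal D_\xi/(t-k)}\,\iota_{\xi'}\Omega(t).
\]
Both are regular at $k$ for infinitely many $k$. Let $j$ be the largest integer with $\mathcal D_\xi^j\Omega\not\equiv0$. The first function has a pole of order exactly $j$ unless $k$ is a root of the polynomial $\mathcal D_\xi^j\Omega$. Hence $j=0$, that is, $\mathcal D_\xi\Omega\equiv0$. In the same way the second function gives $\iota_{\xi'}\Omega\equiv0$.

Expanding at $x=0$ shows that the matrices $V(x)$ span $\cC_E$, and so do the matrices $\partial_iV(x)$. Thus $\mathcal D_\xi\Omega=\iota_\xi\Omega=0$ for all $\xi\in\cC_E^\pm$. Since $\iota_\eta\mathcal D_\xi-\mathcal D_\xi\iota_\eta=\iota_{[\eta,\xi]}$, it follows that $\iota_\xi\Omega=0$ for all $\xi\in\g_E$. For such $\xi$,
\[
0=\iota_\xi(\Phi\wedge\Omega)=\Tr(\xi\Phi)\,\Omega.\qedhere
\]
\end{proof}

\subsection{Critical Energies}

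\begin{definition}
A real number $E\notin\spec P(0)$ is \textbf{critical} if, for some $1\le r\le n$, there are a nonzero $n\times r$ matrix $\Psi$ and Hermitian $r\times r$ matrices $H_1,\dots,H_d$ such that
\begin{gather}
A\Psi+\sum_iA_i\Psi H_i=0,\label{crit1}\\
\Tr(\Psi^*AY\Psi H_i)=0\qquad\text{for all }Y\in\cT_E\text{ and }1\le i\le d.\label{crit2}
\end{gather}
\end{definition}

\begin{proposition}\label{finite}
There are only finitely many critical energies.
\end{proposition}

We use three standard facts about semialgebraic sets \cite{BCR}. An infinite semialgebraic subset of $\R$ contains an interval. A semialgebraic family of nonempty sets admits a semialgebraic choice of points. A semialgebraic function on an interval is smooth off a finite set.

We also use two facts about complex Lie algebras \cite[Chapters II and III]{Jac}. A completely reducible Lie algebra of matrices is the direct sum of its center and a semisimple ideal. Every $1$-cocycle of a semisimple Lie algebra with values in a finite-dimensional module is a coboundary (Whitehead's lemma). The deduction of rigidity from the latter is classical \cite{Ric}.

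\begin{proof}
The critical energies form a semialgebraic set. Suppose that it is infinite. On some interval we can then choose $r$ constant and $\Psi,H_i$ smooth and semialgebraic in $E$. We shrink the interval freely below, and denote derivatives in $E$ by primes.

Differentiate \eqref{crit1}, multiply by $\Psi^*$ and take the trace. The terms containing $\Psi'$ cancel by \eqref{crit1}, leaving
\begin{equation}\label{HF}
\sum_i\Tr(\Psi^*A_i\Psi H_i')=\Tr(\Psi^*J\Psi)>0.
\end{equation}
The inequality is strict because $\Psi$ is a null vector of $\cL(H_1^T,\dots,H_d^T)-EJ$. If $J\Psi=0$, invertibility of $Q$ would force $\Psi=0$. Note that \eqref{HF} holds for every smooth family of nonzero solutions of \eqref{crit1}.

\emph{Reduction to a completely reducible family.} Choose a subspace $\cV\subset\C^n$ that is invariant under the $C_i$, on which the form $A$ vanishes, and whose dimension is as large as possible. We may take it smooth and semialgebraic in $E$. Its $A$-orthogonal complement $\cV^\perp\supset\cV$ is also invariant.

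Consider the operator $\mathcal K Z=Z+\sum_iC_iZH_i$ on $n\times r$ matrices. It kills $\Psi$, it is self-adjoint for the form $\Tr(Z_1^*AZ_2)$, and it preserves the matrices with columns in $\cV$. If it were singular on these for infinitely many $E$, we would get a smooth family of nonzero solutions $\Psi_1$ of \eqref{crit1} with $\Psi_1^*A_i\Psi_1=0$. This contradicts \eqref{HF}. So we may assume that $\mathcal K$ is invertible on them. Then $\Psi$ is orthogonal to all of them, which means that its columns lie in $\cV^\perp$.

Choose a smooth basis of $\cV^\perp/\cV$, and denote by bars the objects induced on this quotient. For every polynomial $Y$ in the $C_i$,
\begin{equation}\label{descend}
\Psi^*AY\Psi=\bar\Psi^*\bar A\bar Y\bar\Psi.
\end{equation}
The quotient is nonzero, by \eqref{HF}. If $\mathcal U$ is an invariant subspace of it, then $\mathcal U\cap\mathcal U^\perp=0$ by the maximality of $\cV$. So $\mathcal U^\perp$ is an invariant complement. Hence the unital algebra $\mathcal B$ generated by the $\bar C_i$ is semisimple.

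\emph{The Lie algebra $\bar\g_E$ is semisimple.} Here $\bar\g_E$ is built from the $\bar C_i$ in the same way as $\g_E$ from the $C_i$. Let $\mathcal A$ be the unital associative algebra that it generates, and let $\mathfrak r$ be the radical of $\mathcal A$. The block matrices $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ generate a finite group $\mathsf G$ that normalizes $\mathcal A$, and hence $\mathfrak r$. The span of $\mathcal A\mathsf G$ is the semisimple algebra $M_2(\mathcal B)$, and the span of $\mathfrak r\mathsf G$ is a nilpotent ideal in it. Therefore $\mathfrak r=0$, and $\bar\g_E$ is completely reducible. It is generated by nilpotent matrices, so it acts with trace zero on each irreducible summand. By Schur's lemma its center is zero.

\emph{Rigidity.} We may assume that $\bar\g_E$ has a smooth basis. For a smooth section $\xi(E)\in\bar\g_E$, the class of $\xi'$ modulo $\bar\g_E$ depends only on the value $\xi(E)$. By the Leibniz rule this defines a $1$-cocycle. Whitehead's lemma gives, at a fixed $E$, a block matrix $K=(K_{jl})_{j,l=1}^2$ such that $\xi'-[K,\xi]\in\bar\g_E$ for all sections $\xi$. Take $\xi=\bar C_i^+$ and $\xi=\bar C_i^-$, and read off the off-diagonal blocks using \eqref{TKK}. We find that
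\[
\bar C_i'-(K_{11}\bar C_i-\bar C_iK_{22})\qquad\text{and}\qquad\bar C_i'-(K_{22}\bar C_i-\bar C_iK_{11})
\]
both lie in $\bar\cT_E$. Averaging them gives
\begin{equation}\label{rigid}
\bar C_i'=[K_0,\bar C_i]+\bar Y_i,\qquad K_0=\tfrac12(K_{11}+K_{22}),\qquad Y_i\in\cT_E.
\end{equation}

Finally, differentiate $\bar\Psi+\sum_i\bar C_i\bar\Psi H_i=0$, multiply by $\bar\Psi^*\bar A$ and take the trace. With \eqref{descend} this gives
\[
\sum_i\Tr(\Psi^*A_i\Psi H_i')=-\sum_i\Tr(\bar\Psi^*\bar A\bar C_i'\bar\Psi H_i).
\]
Insert \eqref{rigid} on the right. The terms with $\bar Y_i$ vanish by \eqref{descend} and \eqref{crit2}. The sums $\sum_i\Tr(\bar\Psi^*\bar AK_0\bar C_i\bar\Psi H_i)$ and $\sum_i\Tr(\bar\Psi^*\bar A\bar C_iK_0\bar\Psi H_i)$ both equal $-\Tr(\bar\Psi^*\bar AK_0\bar\Psi)$, so they cancel. Thus the left side is zero, which contradicts \eqref{HF}.
\end{proof}

\subsection{The Singular Part}

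\begin{theorem}\label{nosc}
The singular part of $\mu_P$ is carried by a finite set.
\end{theorem}

\begin{proof}
Let $I$ and $\cN$ be as above, and let $\sigma=\E\Tr\cE_{00}$. Let $W$, $W_i$ and $W_{ii}$ be the densities with respect to $\sigma$ of the measures $\E[\cE_{00}]$, $\E[\omega_{0,i}\cE_{00}]$ and $\E[\omega_{0,i}^2\cE_{00}]$. For $\sigma$-almost every $E\in\cN$ we have
\[
\Tr W=1,\qquad\begin{pmatrix}W&W_i\\W_i&W_{ii}\end{pmatrix}\ge0,\qquad AW+\sum_iA_iW_i=0,\qquad\Tr(AYW_i)=0\ \text{ for }Y\in\cT_E.
\]
The third relation follows by applying $\tau$ entrywise to \eqref{eig}, since $\tau(\Pi D_i\cE)=\tau(D_i\cE\Pi)=\tau(D_i\cE)$. For the fourth, apply Proposition \ref{iso} to the finite list spanning $\cT_E$, integrate against $\nu$ over Borel subsets of $\cN$, multiply by $\omega_{0,i}$ and take expectations.

Write $W=\Psi\Psi^*$, where $\Psi$ has independent columns. By the second relation the range of $W_i$ lies in that of $W$, so $W_i=\Psi H_i\Psi^*$ with $H_i$ Hermitian. The last two relations now become \eqref{crit1} and \eqref{crit2}. So $\sigma$-almost every $E\in\cN$ is critical. By \eqref{muP}, the same holds for $\mu_P$-almost every $E\in\cN$. As $I$ and $\cN$ were arbitrary, the singular part of $\mu_P$ is carried by $\spec P(0)$ and the critical energies. Proposition \ref{finite} completes the proof.
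\end{proof}

\section{Atoms of the Limiting Spectral Distribution}\label{sec:atoms}

\subsection{The Rank of a Toeplitz Substitution}
We describe the kernel of a block Toeplitz matrix by factorization indices, as in the classical theory of Wiener--Hopf equations. We then control the gaps between the indices by a deformation argument modeled on that of Grauert and M\"ulich \cite{GM}.

\begin{proof}[Proof of Theorem \ref{rank}]
Put $c=n-\irk\cL$. If subspaces $U,V\subset\C^n$ satisfy $A_iU\subset V$ for $0\le i\le d$, then in suitable bases $\cL$ has a zero block and factors through dimension $n-\dim U+\dim V$. Hence
\begin{equation}\label{shrunk}
\dim V-\dim U\ge-c.
\end{equation}

Let $f_i$ be real Laurent polynomials with $f_i(z)=f_i(1/z)$, and let $F=A_0+\sum_iA_if_i$. For $|j|<N$, let $\mathsf T_j(F)$ map a polynomial $x\in\C[z]^n$ of degree less than $N+j$ to the coefficients of $z^j,\dots,z^{N-1}$ in $Fx$. Then $\mathsf T_0(F)$ is a matrix of the form in the theorem. Choose the $f_i$ generically, so that all the $\mathsf T_j(F)$ have maximal rank. We must show that $\dim\ker\mathsf T_0(F)\le cN+n^2$.

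\emph{Factorization.} Let
\[
G=\begin{pmatrix}z^{-N}&0\\F&z^N\end{pmatrix}.
\]
By Birkhoff's theorem \cite{HaM} there are $G_\pm\in GL_{2n}(\C[z^{\pm1}])$ and integers $\kappa_1\le\dots\le\kappa_{2n}$ with $GG_+=G_-\operatorname{diag}(z^{\kappa_a})$. Taking determinants gives $\sum_a\kappa_a=0$. Let $w_a$ be the columns of $G_+$, and let $\deg$ denote the highest exponent of $z$. For Laurent polynomials $u_a$,
\begin{equation}\label{deg}
\deg G\Big(\sum_au_aw_a\Big)=\max_a\,(\deg u_a+\kappa_a).
\end{equation}
So $\mathcal H_j=\{w\in\C[z]^{2n}:\deg Gw<j\}$ has the basis $z^sw_a$, $0\le s<j-\kappa_a$. For $|j|<N$ the map $(x,y)\mapsto x$ identifies $\mathcal H_j$ with $\ker\mathsf T_j(F)$. In particular,
\begin{equation}\label{kerdim}
\dim\ker\mathsf T_0(F)=-\sum_{\kappa_a<0}\kappa_a.
\end{equation}

\emph{Gaps give invariant subspaces.} Let $B_i(x,y)=(0,A_ix)$ for $i\ge1$, and let $g$ be a real Laurent polynomial with $g(z)=g(1/z)$. We claim that for each $w=(x,y)\in\mathcal H_j$ there is $w'=(x',y')\in\C[z]^{2n}$ with
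\begin{equation}\label{tangent}
\deg G(w'+z^{-N}gB_iw)<j.
\end{equation}
This asks that $\deg x'<N+j$ and $\deg(Fx'+gA_ix+z^Ny')<j$. It is trivial for $j\le-N$, where $w=0$, and for $j\ge N$, where we take $x'=0$. For $|j|<N$ it says that $\mathsf T_j(gA_i)$ maps the kernel of $\mathsf T_j(F)$ into its image. This holds, since otherwise $\mathsf T_j(F+\epsilon gA_i)$ would have larger rank for small $\epsilon\ne0$.

Write $B_iw_a=\sum_bc_{ba}w_b$ with $c_{ba}\in\C[z]$, and suppose $\kappa_b\ge\kappa_a+3$. Apply \eqref{tangent} with $j=\kappa_a+2$ and $w=z^sw_a$, $s=0,1$. By \eqref{deg}, the coefficient of $z^{-1}$ in $z^{s-N}gc_{ba}$ vanishes. Take $g=z^k+z^{-k}$, and let $h_k$ be the coefficients of $z^{1-N}c_{ba}$. Then $h_k+h_{-k}=0$ and $h_{k-1}+h_{-k-1}=0$ for all $k$. So $h_{k+1}=h_{k-1}$ for all $k$, and $c_{ba}=0$.

Call $r$ a break if $r\in\{0,2n\}$ or $\kappa_{r+1}\ge\kappa_r+3$. We have shown that, for a break $r$, the span of $w_1,\dots,w_r$ is invariant under every $B_i$.

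\emph{A lower bound at each break.} We claim that
\begin{equation}\label{break}
\kappa_1+\dots+\kappa_r\ge-cN\qquad\text{for every break }r.
\end{equation}
Let $\Omega=w_1\wedge\dots\wedge w_r$, and let matrices act on exterior powers in the usual way. Then $\deg G\Omega\le\kappa_1+\dots+\kappa_r$. Write
\[
G=z^{-N}\Lambda R\Lambda\Big(1+z^{-N}\sum_if_iB_i\Big),\qquad\Lambda=\begin{pmatrix}1&0\\0&z^N\end{pmatrix},\qquad R=\begin{pmatrix}1&0\\A_0&1\end{pmatrix}.
\]
The last factor of $G$ is unipotent and preserves the span, so it fixes $\Omega$. Thus $G\Omega=z^{-Nr}\Lambda R\Lambda\Omega$.

Let $z^e\xi$ be the lowest term of $\Lambda\Omega$. Then $\xi$ represents the limit $\mathcal U\subset\C^{2n}$, as $z\to0$, of the $r$-planes represented by $\Lambda\Omega$. This limit is invariant under the $B_i$, because $\Lambda B_i\Lambda^{-1}=z^NB_i$. Put
\[
U_1=\{x:(x,0)\in\mathcal U\},\qquad U_2=\{x:(x,-A_0x)\in\mathcal U\}.
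\]
Grade $\bigwedge^r(\C^n\oplus\C^n)$ by the number $s$ of factors from the second summand, so that $\Lambda$ acts as $z^{Ns}$. The highest nonzero component of $\xi$ has $s=r-\dim U_1$. Since $\Omega$ is a polynomial, $e\ge N(r-\dim U_1)$. The highest nonzero component of $R\xi$ has $s=r-\dim U_2$. Therefore
\[
\deg G\Omega\ \ge\ -Nr+e+N(r-\dim U_2)\ \ge\ N(r-\dim U_1-\dim U_2).
\]
Let $V=\{y:(0,y)\in\mathcal U\}$ and $U=U_1\cap U_2$. The projection of $\mathcal U$ to the first summand has dimension $r-\dim V$ and contains $U_1+U_2$. So $r-\dim U_1-\dim U_2\ge\dim V-\dim U$. The definitions give $A_0U\subset V$, and invariance gives $A_iU\subset V$ for $i\ge1$. Now \eqref{shrunk} proves \eqref{break}.

\emph{Conclusion.} Let $r_0$ be the number of negative $\kappa_a$. Between breaks, consecutive indices differ by at most $2$. If $r_0\ge n$, let $r$ be the first break with $r\ge r_0$. Then $\kappa_{r_0+s}\le2s-1$ for $1\le s\le r-r_0$. By \eqref{kerdim} and \eqref{break}, the kernel has dimension at most $cN+(r-r_0)^2$. If $r_0<n$, let $r$ be the last break with $r\le r_0$. Then $\kappa_{r_0+1-s}\ge-2s$ for $1\le s\le r_0-r$, and the dimension is at most $cN+r_0(r_0+1)$. Both bounds are at most $cN+n^2$.
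\end{proof}

\subsection{From Rank to Atoms}
An exact rank does not by itself prevent eigenvalues from accumulating at a point. We rule this out with a lower bound on a logarithmic determinant, as in Craig and Simon \cite{CS}. Comparison with a single well-chosen example is used for free variables in \cite{ACSY}.

\begin{theorem}\label{atoms}
For every real $\lambda$ we have $\mu_P(\{\lambda\})=1-\irk(P-\lambda)/m$.
\end{theorem}

\begin{proof}
We may take $\lambda=0$. Since $\operatorname{rank}P(X)\le N\irk P$, weak convergence gives $\mu_P(\{0\})\ge1-\irk P/m$.

For the converse we use Gaussian entries. With $g_0,\dots,g_{N-1}$ independent standard Gaussians, put
\[
a_j=\frac2{\sqrt{2N-1}}\Big(\frac{g_0}{\sqrt2}+\sum_{k=1}^{N-1}g_k\cos\frac{2\pi jk}{2N-1}\Big).
\]
The map $g\mapsto(a_0/\sqrt2,a_1,\dots,a_{N-1})$ is orthogonal, and the variance of $a_0$ does not affect the limit (see Appendix \ref{app}). Thus $X=(X_1,\dots,X_d)$ is a linear function of a standard Gaussian vector $g\in\R^{dN}$, and each coordinate multiplies a matrix of rank at most $2$. Vary one coordinate and telescope each monomial of $P$. The columns of $P(X)$ then change only within a fixed subspace of bounded dimension. So every minor of $P(X)$, in any fixed basis, has degree at most $D$ in each coordinate, where $D$ depends only on $P$.

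For a standard Gaussian $g_1$ we have $\E\log|g_1-\zeta|\ge\log(1+|\zeta|)-c_0$, uniformly in $\zeta\in\C$. Factoring a polynomial $u$ of degree at most $D$ gives $\E\log|u(g_1)|\ge\log|u(y)|-D(c_0+|y|)$ for all real $y$. Applying this one coordinate at a time, we get for every minor $\Delta$ and every $y\in\R^{dN}$
\begin{equation}\label{logdet}
\E\log|\Delta(g)|\ \ge\ \log|\Delta(y)|-D(c_0dN+\|y\|_1).
\end{equation}

Fix $q$. Theorem \ref{rank}, applied to the linearization $\cL$, gives real symmetric $q\times q$ Toeplitz matrices $Z_i$ with $\operatorname{rank}P(Z)\ge q\irk P-n^2$. If $q$ divides $N$, the matrices $Z_i\otimes I_{N/q}$ are Toeplitz. They correspond to a point $y$ with $\|y\|_2^2=O_q(N)$, so $\|y\|_1=O_q(N)$. At this point $P$ has rank $r\ge N(\irk P-n^2/q)$, and its nonzero eigenvalues are those of $P(Z)$. In an orthonormal eigenbasis, some $r\times r$ minor therefore satisfies $\log|\Delta(y)|\ge-O_q(N)$.

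Let $s_1\ge s_2\ge\cdots$ be the singular values of $P(X)$. Since $|\Delta(g)|\le s_1\cdots s_r$, inequality \eqref{logdet} gives $\E\sum_{j\le r}\log s_j\ge-O_q(N)$. Also $\E\sum_j\log^+s_j\le\E\Tr P(X)^2=O(N)$. So for $\epsilon<1$, the expected number of $j\le r$ with $s_j<\epsilon$ is $O_q(N/\log(1/\epsilon))$. Letting $N\to\infty$,
\[
\mu_P((-\epsilon,\epsilon))\ \le\ 1-\frac{\irk P}m+\frac{n^2}{mq}+\frac{O_q(1)}{\log(1/\epsilon)}.
\]
Let $\epsilon\to0$ and then $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Combine Proposition \ref{conv} with Theorems \ref{nosc} and \ref{atoms}. If $\irk(P-\lambda)<m$, then evaluating a factorization at $0$ shows that $\lambda\in\spec P(0)$.
\end{proof}

\appendix
\section{Convergence of the Empirical Spectral Distribution}\label{app}

We prove Proposition \ref{conv}. The moment count follows \cite{BDJ,HM,BHS,BBGH}. It uses only that the entries are independent and centered, with uniformly bounded moments, and that all but $a_0$ have variance $1$. Let $Y_i$ be the $2\times2$ operator matrix obtained by evaluating \eqref{subst} at independent copies of $T_1$, and let $\tau_2=\frac12\Tr\otimes\,\tau$.

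\begin{lemma}\label{moments}
For every word $w$, we have $\frac1N\Tr w(X)\to\tau_2(w(Y))$ in $L^2$.
\end{lemma}

\begin{proof}
Expand the trace of a word of length $\ell$ over closed paths $u_0,\dots,u_\ell=u_0$, with the indices centered at $0$. Partition the steps according to the random variable they use. Partitions with a singleton contribute nothing to the mean, and a partition with $b$ blocks has $O(N^{b+1})$ paths. The normalization is $N^{1+\ell/2}$, so only pairings of equal letters remain.

Let $\epsilon_p=\pm1$ be the parity of the number of Hankel letters among the first $p$, and put $y_p=\epsilon_pu_p$. A Toeplitz step changes $y$ by $\epsilon_p(u_p-u_{p-1})$, and a Hankel step changes it by $\epsilon_p(u_p+u_{p-1})$. So paired steps have equal or opposite increments. The increments sum to zero, which costs a factor $N$ unless every pair has opposite increments. For a Hankel pair $\{p,p'\}$ this requires $\epsilon_p=-\epsilon_{p'}$. The mean therefore tends to $\sum_\pi\operatorname{vol}(\pi)$, summed over the pairings with this property. Here $\operatorname{vol}(\pi)\le1$ is the volume of the set of starting points and increments, opposite on each pair, for which the path stays in an interval of length $1$.

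For the variance we count two paths that share a variable, with normalization $N^{\ell+2}$. Either there are fewer than $\ell$ blocks, or some pair is split between the paths and closing the first path imposes a constraint. In both cases there are $O(N^{\ell+1})$ terms.

On the operator side, use Wick's formula and
\[
\E[D_i\otimes D_i]=2\int_{-1/2}^{1/2}e_s\otimes e_{-s}\,ds,\qquad e_s=\operatorname{diag}(e^{2\pi\ii ks})_{k\in\Z}.
\]
After Fourier transform, $e_s$ rotates $\R/\Z$ by $s$ and $\Pi$ is the indicator of a half circle. Rescaling by $2$, we see that a word in the $T_i$ has trace $\sum_\pi\operatorname{vol}(\pi)$, over all pairings of equal letters. In a diagonal entry of $w(Y)$, the Hankel letters become alternately $(T+\ii T')/\sqrt2$ and its adjoint. A Hankel pair thus has weight $1$ if $\epsilon_p=-\epsilon_{p'}$ and weight $0$ otherwise. The two sums agree.
\end{proof}

\begin{proof}[Proof of Proposition \ref{conv}]
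The moments of $P(Y)$ need not determine its law, so we truncate. The even moments of $Y_i$ are at most those of a standard Gaussian. Hence its law is determined by its moments, and polynomials are dense in $L^p$ of this law for all $p<\infty$.

Let $\chi_K$ be a bounded continuous real function equal to the identity on $[-K,K]$. Approximate it by polynomials in $L^p$, and use H\"older's inequality for traces together with Lemma \ref{moments}. This shows that normalized traces of words in the $\chi_K(X_i)$ converge in probability to those of words in the $\chi_K(Y_i)$. These matrices are uniformly bounded. So the empirical spectral distribution of $P(\chi_K(X))$ converges weakly in probability to the law of $P(\chi_K(Y))$.

The rank of $P(X)-P(\chi_K(X))$ is at most a constant times the number of eigenvalues of the $X_i$ outside $[-K,K]$. By Chebyshev's inequality, the two spectral distribution functions differ uniformly by $O(K^{-2})$ with probability tending to $1$. The same bound holds for $P(Y)$ and $P(\chi_K(Y))$, with rank measured by $\tau_2$. Letting $K\to\infty$ gives convergence to the law of $P(Y)=\widetilde P(T)$. If all the $X_i$ are Toeplitz, this is the law of $P(T)$.
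\end{proof}

\end{document}
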